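# A Square-Root Threshold for Relative Ignorability in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A missing state component does not affect optimal decisions if it shifts the values of all actions equally. We determine how accurately this must hold for learning to remain efficient. We construct decision processes with $n$ observed states, two actions and an effective horizon polylogarithmic in $n$. The missing component never changes the optimal actions, and it changes each action gap by a factor of at most $1+\operatorname{polylog}(n)/\sqrt n$. Nevertheless, every learner needs superpolynomially many samples, even if it sees the missing component and has a simulator. A matching upper bound shows that, at such horizons, a uniform error $\zeta$ in the action gaps costs polynomial-sample learners $\widetilde\Theta(\sqrt n\,\zeta)$. The cost of the same error in the action values is known to be independent of $n$. We also show that partial ignorability removes the dependence on $n$, leaving a cost quadratic in the horizon.

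## 1 Introduction

A decision system can only use the variables that were recorded, so it matters which variables can be left out. Consider the sepsis example of Bleile, Phung and Tran [1]. A patient's insurance status may change the risk of death under every treatment while leaving the comparison between treatments intact. They call such a variable *relatively ignorable*.

Their formal analysis uses a condition on the expected next reward, together with *partial ignorability*, under which the observed part of the state evolves on its own. Their examples and discussion point further. They suggest that preserving the optimal actions is what matters, and that learning differences between action values may be more robust to missing data than learning the values themselves.

A real variable will not affect all treatments exactly equally. Suppose that it changes the *gap* between any action and the best action by at most $\zeta$. Then some policy that ignores it loses at most $H\zeta$, where $H$ is the effective horizon. One would hope to learn a comparably good policy from polynomially many samples.

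We show that this is impossible. The table gives the loss that polynomial-sample learners can guarantee with $n$ observed states.

| Changed by at most $\zeta$ | Observed dynamics | Loss |
|---|---|---|
| Optimal action values | Arbitrary | $O(H\zeta)$ in the finite-horizon setting [2] |
| Optimal action gaps | Autonomous, with exploring starts | $\Theta(H^2\zeta)$ (Theorem 3) |
| Optimal action gaps | Arbitrary, with two actions and $H=\operatorname{polylog}(n)$ | $\widetilde\Theta(\sqrt n\,\zeta)$ (Theorems 1 and 2) |

Our main contribution is the lower bound in the last row. Its hard instances satisfy the reward condition and the optimal-action condition of [1] exactly. Because their horizon is polylogarithmic, no polynomial in $H$ can replace the factor $\sqrt n$.

## 2 Background

Ignoring a state component is a form of state aggregation. When the optimal action values are nearly constant on each aggregate, the resulting error does not depend on the number of aggregates. Tsitsiklis and Van Roy [3] proved this for dynamic programming, and Dong, Van Roy and Zhou [2] proved it for online Q-learning with arbitrary dynamics.

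Preserving an optimal action alone is known to be insufficient. Q-learning can fail [4], and a hidden combination lock requires exponentially many samples [5]. In that lock, however, the hidden state changes the gaps by as much as the loss being proved, so there is no amplification of error. Conditions on the gaps lie between these two cases. Modelling only the gaps is also the idea behind the regret and blip functions of Murphy [6] and Robins [7].

Amplification by $\sqrt d$ is known for $d$-dimensional linear approximation, with additive errors [8, 9] and with errors proportional to the gaps [10, 11]. The lower bounds use many nearly orthogonal feature vectors. They do not apply to the indicator features of an aggregation, for which a one-step problem has only constant amplification. We know of no earlier result showing that a uniformly accurate aggregation of gaps forces polynomial amplification at a polylogarithmic horizon.

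Our construction borrows two ideas. Shrinking the stakes over successive rounds to conceal a reward appears in the lower bounds of [12, 13]. Merging two claims about a low-degree polynomial by restricting it to a line is a standard step in interactive proofs; see [14]. Here the agent plays the prover and is paid for its answers, as in rational proofs [15]. The new step, which we call the discard phase, shrinks the stakes while keeping the gaps nearly independent of the hidden component at *every* state.

## 3 Preliminaries

We consider a Markov decision process $(\mathcal X,\mathcal A,\mu,\Gamma,\rho,\gamma)$ with the following conventions.

- The state space $\mathcal X$ is countable and the action set $\mathcal A$ is finite. The initial law is $\mu$, the transition kernel is $\Gamma$, and the reward $\rho(x,a)$ lies in $[-1,1]$.
- The effective horizon is $H=1/(1-\gamma)$.
- The observed part of a state $x$ is $\mathcal O(x)$. It takes at most $n$ values.
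- The expected discounted return of a policy $\pi$ is $J(\pi)$, and its maximum is $J^*$. The optimal value functions are $V^*$ and $Q^*$.
- The *gap* of action $a$ at state $x$ is $\Delta(x,a)=V^*(x)-Q^*(x,a)\in[0,2H]$.
- We write $[T]=\{1,\dots,T\}$ and $r_+=\max(r,0)$.

Our upper bounds use an *episodic learner*, which runs trajectories from $\mu$ and sees only observations and rewards. Our lower bounds allow a stronger *simulator learner*. It knows $\mu$, may query any pair $(x,a)$, and receives the reward and the complete next state. It may return any policy, including one that uses the history of complete states. In both cases one transition counts as one sample.

We use the following standard identity.

**Lemma 1.** *For every initial law and every policy,*
$$J^*-J(\pi)=\mathbb E^\pi\sum_{j\ge0}\gamma^j\Delta(X_j,A_j).$$

*Proof.* The Bellman equation gives $\mathbb E\Delta(X_j,A_j)=\mathbb E[V^*(X_j)-\rho(X_j,A_j)-\gamma V^*(X_{j+1})]$. Multiply by $\gamma^j$ and sum. ∎

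We now recall two conditions from [1], for a fixed observation map, and state the quantitative condition studied here.

**Definition 1 (Autonomy and Relative Ignorability).** The process is *autonomous* if the law of $\mathcal O(X_{j+1})$ given $(X_j,A_j)=(x,a)$ depends only on $(\mathcal O(x),a)$. The reward is *relatively ignorable* if, for every stationary policy, the same is true of
$$\mathbb E[\rho(X_{j+1},A_{j+1})\mid X_j=x,A_j=a].$$

Autonomy follows from Assumptions (A1) and (A3) of [1], which express partial ignorability. The reward condition is their Assumption (A2).

**Definition 2 (Gap Ignorability).** The process is $(\zeta,\eta)$*-gap ignorable* if
$$\Delta(x,a)\le(1+\eta)\Delta(x',a)+\zeta$$
for every action $a$ and all states with $\mathcal O(x)=\mathcal O(x')$.

When $\zeta=0$, states with the same observation have the same optimal actions. This is the condition in the clinical dosing example of [1].

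**Example.** Suppose that there is one observed state, the actions are $0$ and $1$, and the hidden state $w$ is the previous action. Let the reward be $w$. The hidden state changes the action values by $1$. However, $\Delta(w,0)=\gamma$ and $\Delta(w,1)=0$ for both values of $w$, so the process is $(0,0)$-gap ignorable.

In general, choose a representative state $x_o$ for each observation $o$, and put $g(o,a)=\Delta(x_o,a)$. Applying Definition 2 in both directions gives
$$\min_a g(o,a)=0,\qquad |\Delta(x,a)-g(\mathcal O(x),a)|\le\zeta+\eta\,\Delta(x,a).\tag{1}$$

## 4 Main Results

### 4.1 A Family of Decision Processes

The unknown parameter is a string $\theta\in\{0,1\}^T$, which the agent guesses one bit at a time. Paying the fraction of correct guesses would make the gaps independent of earlier guesses, but it would reveal $\theta$. We therefore postpone payment, by sending the agent to a state whose optimal value represents the amount owed.

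Under discounting, postponement must be compensated. We sample $b$ guesses and let the agent discard one. Done optimally, this multiplies the fraction of correct sampled guesses by $b/(b-1)$, unless all $b$ are correct. For an uninformed agent that exception has probability $O(2^{-b})$, and we leave this small shortfall unpaid. Displaying the sampled positions and guesses takes about $2^b\cdot2^b$ observed states, which is the source of the square root.

Fix integers $b\ge24$ and $2\le T\le2^b$, and put $p_0=12\cdot2^{-b}$.

**Lemma 2.** *There is a list $\mathcal B$ of $2^bT^2$ tuples in $[T]^b$ such that a uniformly chosen member $B=(B_1,\dots,B_b)$ has the following properties.*

1. *Each $B_i$ is uniform on $[T]$.*
2. *If $G\subset[T]$ and $|G|\le(1/2+1/b)T$, then $\mathbb P(B\in G^b)\le p_0$.*

*Proof.* Draw $2^bT$ independent uniform tuples. For $G$ as above, the number $Y_G$ of tuples in $G^b$ is binomial with mean at most $T(1+2/b)^b\le e^2T$. Hence
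$$\mathbb E\,2^{Y_G}\le\exp(e^2T)<2^{11T},\qquad \mathbb P(Y_G\ge12T)<2^{-T}.$$
By a union bound, some draw has $Y_G<12T$ for every such $G$.

Replace each tuple by its $T$ translates, obtained by adding a common residue modulo $T$ to its entries. This gives the first property. Translates of $G$ have the same size as $G$, so fewer than $12T^2$ of the resulting tuples lie in $G^b$. ∎

Next we encode $\theta$ by a polynomial, so that the amount owed always has a short description. Let $h=\lceil\sqrt b\rceil$, let $m$ be the least integer with $h^m\ge T+1$, and put $D=m(h-1)$. Let $q$ be the least power of two with $q\ge4bD$, and let $\mathbb F$ be the field with $q$ elements. Put
$$\delta=D/q\le 1/(4b).$$

Choose $E\subset\mathbb F$ of size $h$ with $0\in E$, and choose distinct nonzero points $v_1,\dots,v_T\in E^m$. Let $P_\theta$ be the polynomial of degree less than $h$ in each variable that equals $\theta_t$ at $v_t$ and vanishes on the rest of $E^m$. Its total degree is at most $D$.

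A *claim* is a pair $c=(z,y)\in\mathbb F^m\times\mathbb F$. Its truth value is
$$[\![c]\!]=\mathbf 1\{P_\theta(z)=y\}.$$
The claim $c_0=(0,0)$ is true for every $\theta$.

Set $L_1=\lceil\log_2b\rceil$, $L_2=(D+1)\log_2q$ and $L=T+L_1+L_2$. Define $\gamma$, $\lambda$ and $\sigma$ by
$$\gamma^L=\frac{b-1}{(1-\delta)(b-p_0)},\qquad \lambda=\gamma^{L_2}(1-\delta),\qquad \sigma=\frac{\gamma^{L_1}\lambda}{b-1}.$$
Since $(1-\delta)(b-p_0)\ge b-1/2$, we have $\gamma^L\le1-1/(2b)$. Together with $1-\gamma^L\le L(1-\gamma)$ and the definitions, this gives
$$H\le2bL,\qquad \sigma\le\frac1{b-1},\qquad \gamma^T\sigma(b-p_0)=1.\tag{2}$$

For $w\in\{0,1\}^T$, let
$$\alpha(w)=\frac{|\{t:w_t=\theta_t\}|}{T},\qquad p(w)=\mathbb P_B\big(w_{B_i}=\theta_{B_i}\text{ for all }i\big).$$

The process $M_\theta$ has actions $\{0,1\}$ and cycles through three phases. The name of the current phase is observed, and all rewards not specified below are zero.

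- **Answer phase ($T$ steps).** The state at step $t$ is $(c,t,w)$, where $c$ is a claim and $w$ lists the $t-1$ earlier actions of this phase. The pair $(c,t)$ is observed and $w$ is hidden. The last action completes a string $w\in\{0,1\}^T$. The process draws $B$ uniformly from $\mathcal B$ and sets $u=(w_{B_1},\dots,w_{B_b})$. It independently draws a bit $\beta$ with
$$\mathbb P(\beta=1)=[\![c]\!]\,(p(w)-p_0)_+.\tag{3}$$
A discard phase then begins with data $(c,B,u,\beta)$.

- **Discard phase ($L_1$ steps).** The actions name an index $i\in[b]$ through a fixed surjection $\{0,1\}^{L_1}\to[b]$. The last step pays $\beta\gamma\lambda/(b-1)$. The process draws $i'$ uniformly from $[b]\setminus\{i\}$, and a proof phase begins with data $(c,B_{i'},u_{i'})$.

- **Proof phase ($L_2$ steps).** Write the data as $(c,t,u')$ with $c=(z,y)$, and let $\ell(s)=(1-s)z+sv_t$. The actions spell the coefficients of a polynomial $f\in\mathbb F[s]$ of degree at most $D$. It is *accepted* if $f(0)=y$ and $f(1)=u'$. In that case the last step pays $-\gamma\delta$, the process draws $s$ uniformly from $\mathbb F$, and an answer phase begins with claim $(\ell(s),f(s))$. Otherwise the process enters an absorbing state with zero reward.

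In the last two phases, the state consists of the data and the actions taken so far in that phase, and all of it is observed. The initial state is $x_0=(c_0,1,\varnothing)$. The parameter $\theta$ enters the process only through (3).

Counting phase by phase, the number of observed states is at most
$$1+q^{m+1}\big(T+4bT^2\,4^b+2T\,2^{L_2}\big).\tag{4}$$

### 4.2 Bellman Operator

The fixed point of the Bellman optimality operator can be computed exactly. Define
$$\Phi(w)=b\,\alpha(w)-\min\{p(w),p_0\}.$$
Correcting one wrong coordinate of $w$ raises $\alpha$ by $1/T$ and does not decrease $p$. The resulting increase in $\Phi$ therefore lies in
$$\big[\,b/T-p_0,\ b/T\,\big].\tag{5}$$
It is positive, because $p_0T/b\le1/2$.

**Lemma 3.** *In $M_\theta$, the first state of an answer phase with claim $c$ has optimal value $[\![c]\!]$. At every answer state,*
$$Q^*\big((c,t,w),a\big)=\gamma^{T-t+1}\sigma\,[\![c]\!]\,\Phi(w,a,\theta_{t+1},\dots,\theta_T).\tag{6}$$

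*Proof.* Assign the value $[\![c]\!]$ to each state $(c,1,\varnothing)$ and the value $0$ to the absorbing state. Every cycle of transitions passes through one of these states, so backward induction assigns values to all other states. We check that it reproduces the assigned values. The result is then a fixed point of the Bellman optimality operator, and so equals $V^*$.

*Proof phase.* At the last step, a rejected polynomial is worth $0$. An accepted polynomial $f$ is worth
$$\gamma\big(\mathbb P_s(f(s)=f^*(s))-\delta\big),\qquad\text{where } f^*=P_\theta\circ\ell.$$
The polynomial $f^*$ has degree at most $D$, with $f^*(0)=P_\theta(z)$ and $f^*(1)=\theta_t$.

If $c$ is true and $u'=\theta_t$, then $f^*$ is accepted and attains the largest possible value, $\gamma(1-\delta)$. Otherwise $f^*$ is rejected. Every accepted polynomial then agrees with $f^*$ at no more than $D$ points, so the maximum value is $0$. Thus the phase starts with value
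$$\lambda\,[\![c]\!]\,\mathbf 1\{u'=\theta_t\}.$$

*Discard phase.* At the last step, discarding $i$ is worth
$$\frac{\gamma\lambda}{b-1}\Big(\beta+[\![c]\!]\sum_{i'\ne i}\mathbf 1\{u_{i'}=\theta_{B_{i'}}\}\Big).$$
Let $Z=|\{i:u_i=\theta_{B_i}\}|$. The maximum of the sum over the choice of $i$ is $\min\{Z,b-1\}$. Thus the phase starts with value
$$\sigma\big(\beta+[\![c]\!]\min\{Z,b-1\}\big).$$

*Answer phase.* Since $\min\{Z,b-1\}=Z-\mathbf 1\{Z=b\}$, the first part of Lemma 2 gives
$$\mathbb E_B\min\{Z,b-1\}=b\,\alpha(w)-p(w).$$
By (3), completing the string $w$ is worth
$$\gamma\sigma[\![c]\!]\big((p(w)-p_0)_++b\,\alpha(w)-p(w)\big)=\gamma\sigma[\![c]\!]\,\Phi(w).$$
By (5), it is optimal to complete any prefix with the remaining bits of $\theta$. This gives the expression in (6). Finally, $\Phi(\theta)=b-p_0$, so by (2) the phase starts with value $\gamma^T\sigma(b-p_0)[\![c]\!]=[\![c]\!]$. ∎

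**Lemma 4.** *The reward of $M_\theta$ is relatively ignorable. The process is both $(2^{-b},0)$-gap ignorable and $(0,T2^{-b})$-gap ignorable.*

*Proof.* Two distinct states with the same observation must be answer states. Their successors are answer states or first states of a discard phase. Since $L_1\ge2$, all rewards at these successors are zero. This proves the first statement.

By (6), the action $\theta_t$ has gap zero at $(c,t,w)$. The other action has gap $\gamma^{T-t+1}\sigma[\![c]\!]$ times a number in the interval (5). As $w$ varies, this gap changes by at most $\sigma p_0\le2^{-b}$. If $c$ is false, the gap is always zero. If $c$ is true, the ratio of any two of its values is at most
$$\frac1{1-p_0T/b}\le1+\frac{2p_0T}{b}\le1+T2^{-b}.\qquad∎$$

### 4.3 Hardness Under Relative Ignorability

Lemma 3 shows that $J^*=1$ for every $\theta$. We now show that a learner is unlikely to find a policy with comparable return.

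**Lemma 5.** *Let $\theta$ be uniform on $\{0,1\}^T$. If a simulator learner makes at most $N$ queries to $M_\theta$ and returns $\hat\pi$, then*
$$\mathbb P\big(J(\hat\pi)\ge1/2\big)\le(N+4H)\exp(-2T/b^2).$$

*Proof.* Put $\chi=\exp(-2T/b^2)$. Call a state-action pair *revealing* if it completes an answer string $w$ with $\alpha(w)>1/2+1/b$. By Hoeffding's inequality, each fixed pair is revealing with probability at most $\chi$.

Let $M_\varnothing$ be the same process with the probability in (3) replaced by zero. It does not depend on $\theta$. By the second part of Lemma 2, the kernels of $M_\theta$ and $M_\varnothing$ agree at every pair that is not revealing.

Run the learner on $M_\varnothing$. Its queries and its output are independent of $\theta$, so it queries a revealing pair with probability at most $N\chi$. We can couple this run with a run on $M_\theta$ so that the two outputs agree outside that event.

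It remains to evaluate a policy $\pi$ that does not depend on $\theta$. Couple its trajectories from $x_0$ in the two processes until the first time $j^*$ at which it uses a revealing pair. All earlier rewards are nonpositive, since every earlier bit $\beta$ is zero. The expected return from time $j^*$ onward is at most $\gamma\sigma b\le2$, by (2) and (6). Hence, with $\gamma^\infty=0$,
$$J(\pi)\le2\,\mathbb E[\gamma^{j^*}\mid\theta].$$

The trajectory in $M_\varnothing$ is independent of $\theta$, so $\mathbb P(j^*=j)\le\chi$ for each $j$. The right side above is therefore a nonnegative random variable with mean at most $2H\chi$. By Markov's inequality, it reaches $1/2$ with probability at most $4H\chi$. ∎

**Theorem 1 (Lower Bound).** *For every integer $k\ge1$ there is a constant $C_k$ such that the following holds for all sufficiently large $n$. Put*
$$\omega=\frac{(\log n)^{C_k}}{\sqrt n}.$$
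*There is a family of finite processes with two actions, at most $n$ observed states, $H\le(\log n)^{C_k}$ and $J^*=1$, with these properties.*

1. *All members share a reward function that depends only on the observation and the action. This reward is relatively ignorable.*
2. *Every member is both $(\omega,0)$-gap ignorable and $(0,\omega)$-gap ignorable. In particular, the observation determines the set of optimal actions.*
3. *Every simulator learner that uses at most $\exp((\log n)^k)$ samples returns, on some member, a policy with return less than $1/2$ with probability at least $0.9$.*

*Proof.* Take $T=b^{k+3}$, which is at most $2^b$ for large $b$. Then
$$m\le2k+7,\qquad D=O_k(\sqrt b),\qquad q=O_k(b^{3/2}),\qquad L_2=O_k(\sqrt b\log b).$$
In particular, $L_2\le b$ for large $b$. By (2) and (4), we have $H\le6b^{k+4}$, and there are at most $4^bb^{C'}$ observed states, where $C'$ depends only on $k$.

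Choose the largest $b$ with $4^bb^{C'}\le n$. Then $b=\Theta(\log n)$, and maximality gives
$$2^{-b}\le\frac{2(b+1)^{C'/2}}{\sqrt n}.$$
The first two properties now follow from the construction and Lemma 4, for a suitable $C_k$.

With $N\le\exp((\log n)^k)$, the bound in Lemma 5 is $(N+4H)\exp(-2b^{k+1})$, which tends to zero. The third property follows by averaging over $\theta$. ∎

Taking $k=2$ shows that, for any fixed $\kappa>0$, no learner with $\operatorname{poly}(n,H,1/\varepsilon)$ samples can guarantee loss
$$n^{1/2-\kappa}\operatorname{poly}(H)\,\zeta+\varepsilon$$
under $(\zeta,0)$-gap ignorability. Scaling the rewards gives a loss of at least $\zeta/(2\omega)$ for every $0<\zeta\le\omega$.

The deterministic initial state is inessential. Any fixed initial law with $\mu(x_0)\ge1/2$ gives at least half the same loss, since the loss from every other state is nonnegative. We may therefore give $\mu$ full support, as in [1], and give every observed state initial probability at least $1/(2n)$.

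### 4.4 Learning Below the Threshold

The next result shows that Theorem 1 is sharp up to logarithmic factors, for both additive and multiplicative errors. Its proof applies the known method of optimistic elimination [16, 17] to Lemma 1.

**Theorem 2 (Upper Bound).** *Let $0<\varepsilon\le1$ and $d=n|\mathcal A|+1$. Let $K$ be the least positive integer with*
$$(9/8)^K>(1+64KH^4/\varepsilon^2)^d,$$
*so that $K=O(d\log(dH/\varepsilon))$. Suppose the process is $(\zeta,\eta)$-gap ignorable with $\eta\le1/(4\sqrt K)$. There is an episodic learner that, given $\zeta$, uses $\operatorname{poly}(d,H,1/\varepsilon)$ samples and with probability at least $0.9$ returns a policy satisfying*
$$J^*-J(\hat\pi)\le4\sqrt K\,H\zeta+\varepsilon.$$
*This policy uses only the current observation.*

*Proof.* Put
$$\kappa=\frac1{4\sqrt K},\qquad \tau=\frac{H\zeta}{\kappa}+\frac\varepsilon2,\qquad \xi=\frac{\kappa\varepsilon}6,$$
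so that $H\zeta+3\xi=\kappa\tau$.

A *hypothesis* is a pair $\varphi=(v,r)$, where $|v|\le H$, $0\le r(o,a)\le2H$, and $\min_ar(o,a)=0$ for every $o$. The hypotheses form a compact subset of $\mathbb R^d$ that contains $\varphi^*=(J^*,g)$.

Let $\nu^\pi(o,a)$ be the expected discounted number of visits to $(o,a)$, and put $\psi(\pi)=(1,-\nu^\pi)$. Lemma 1 and (1) give
$$|\langle\varphi^*,\psi(\pi)\rangle-J(\pi)|\le H\zeta+\eta\,(J^*-J(\pi)).\tag{7}$$

In round $i=1,\dots,K$, the learner does the following.

1. Choose $\varphi_i=(v_i,r_i)$ with the largest $v_i$ among the hypotheses that satisfy $|\langle\varphi,\hat\psi_l\rangle-\hat J_l|\le2\kappa s_l$ for all $l<i$.
2. Choose a policy $\pi_i$ with $r_i(o,\pi_i(o))=0$ for all $o$. Form empirical averages $\hat J_i$ and $\hat\psi_i=(1,-\hat\nu_i)$ from truncated trajectories of $\pi_i$.
3. Put $s_i=v_i-\hat J_i$. If $s_i\le\tau$, return $\pi_i$.

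By Hoeffding's inequality, $O(H^4\xi^{-2}\log(2K))$ trajectories per round, each of length $O(H\log(H/\xi))$, ensure with probability at least $0.9$ that in every round
$$|\hat J_i-J(\pi_i)|\le\xi,\qquad|\langle\varphi^*,\hat\psi_i-\psi(\pi_i)\rangle|\le\xi.$$
We work on this event.

Suppose $\varphi^*$ is feasible in round $i$. Then $v_i\ge J^*$, so $J^*-J(\pi_i)\le s_i+\xi$. If the learner stops, this proves the claimed bound. Otherwise $s_i>\tau$, and (7) gives
$$|\langle\varphi^*,\hat\psi_i\rangle-\hat J_i|\le2\xi+H\zeta+\eta(s_i+\xi)\le2\kappa s_i.$$
By induction, $\varphi^*$ is always feasible.

Suppose that the learner does not stop within $K$ rounds. Put $e_i=\varphi_i-\varphi^*$ and $z_i=\hat\psi_i/s_i$. Since $r_i$ vanishes on the pairs used by $\pi_i$, we have $\langle\varphi_i,\hat\psi_i\rangle=v_i$. Hence
$$|\langle e_i,z_l\rangle|\le4\kappa\quad(l<i),\qquad\langle e_i,z_i\rangle\ge1-2\kappa\ge\tfrac12.$$
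Also $\|e_i\|^2\le4H^2d$ and $\|z_i\|\le4H/\varepsilon$.

Let $G_i=I/(4H^2d)+\sum_{l<i}z_lz_l^\top$. Then $e_i^\top G_ie_i\le1+16\kappa^2K=2$, and the Cauchy–Schwarz inequality gives $z_i^\top G_i^{-1}z_i\ge1/8$. The rank-one determinant formula and the arithmetic–geometric mean inequality now yield
$$(9/8)^K\le\frac{\det G_{K+1}}{\det G_1}\le(1+64KH^4/\varepsilon^2)^d.$$
This contradicts the choice of $K$. ∎

### 4.5 The Role of Partial Ignorability

The processes $M_\theta$ violate autonomy once per cycle, when the end of an answer phase exposes information about the hidden guesses. Some such violation is necessary for the factor $\sqrt n$.

**Theorem 3 (Autonomous Processes).**

1. *Suppose the process is autonomous and $(\zeta,0)$-gap ignorable, and every observed state has initial probability at least $\mu_0>0$. An episodic learner with $\operatorname{poly}(n,|\mathcal A|,H,1/\varepsilon,1/\mu_0)$ samples achieves loss at most $3H^2\zeta+\varepsilon$ with probability at least $0.9$.*
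2. *Let $k\ge1$ and $T\ge\max\{2k,100\}$ be integers, and put $\zeta=2k/T^2$. There is an autonomous, $(\zeta,0)$-gap ignorable family with $2T+1$ observed states, $T^2$ actions and $H=4T$ such that every simulator learner with at most $T^k$ samples has, on some member, loss at least $H^2\zeta/(128k)$ with probability at least $0.9$.*

*Proof.* For the first part we use policy search by dynamic programming [18]. By autonomy, the observations form a Markov decision process, to which we assign the cost $g$. For a policy $\pi$ that uses only time and the current observation, let $C^\pi(o)$ be its expected discounted cost from $o$. Let $C^\pi(o,a)$ be the cost of first playing $a$ and then starting $\pi$.

By Lemma 1 and (1), the mean return of this last strategy, given the initial observation $o$, is within $H\zeta$ of
$$\mathbb E[V^*(X_0)\mid\mathcal O(X_0)=o]-C^\pi(o,a).$$
The first term does not depend on $a$. Estimate all these mean returns to accuracy $\xi$. Let $\pi'$ first play an empirically best action and then start $\pi$. Since $\min_ag(o,a)=0$,
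$$C^{\pi'}(o)\le\min_aC^\pi(o,a)+2H\zeta+2\xi\le\gamma\|C^\pi\|_\infty+2H\zeta+2\xi.$$

After $i$ such updates, the cost is at most $2H^2\gamma^i+2H^2\zeta+2H\xi$. The loss exceeds this by at most $H\zeta$. Take $\xi=\varepsilon/(4H)$ and $i=\lceil H\log(4H^2/\varepsilon)\rceil$. Hoeffding's inequality and a union bound give the stated sample size.

For the second part, let $\theta$ be uniform on $[T^2]^{2T}$. The state lists the actions taken so far, and only its length is observed. Let $Z$ and $Z'$ count the agreements with $\theta$ among the first and last $T$ actions. Step $2T$ pays
$$F=\frac1T\Big((Z-k)_++\min\{Z,k\}\,\frac{(Z'-k)_+}{T-k}\Big)\in[0,1],$$
and the process is then absorbed. All other rewards are zero.

The reward is nondecreasing in $Z$ and $Z'$, so following $\theta$ is optimal from every state. Thus $J^*=\gamma^{2T-1}\ge1/2$. When $Z'=T$ we have $F=Z/T$, so the gaps in the first half do not depend on the hidden state. In the second half every gap is at most $k/(T(T-k))\le\zeta$. This proves gap ignorability.

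A fixed action sequence has $F>0$ only if $Z>k$ or $Z'>k$. This has probability at most
$$2\binom T{k+1}T^{-2(k+1)}\le2T^{-(k+1)}.$$
Couple the learner with its run on the process with zero rewards, as in Lemma 5. The runs differ with probability at most $2/T$. By Markov's inequality, a policy independent of $\theta$ has return at least $1/4$ with probability at most $8T^{-(k+1)}$. These probabilities sum to at most $0.1$. Outside these events the loss is at least $1/4=H^2\zeta/(128k)$, and averaging over $\theta$ completes the proof. ∎

Since $k$ is arbitrary, the exponent of $H$ in the first part cannot be improved by any polynomial-sample learner. As before, the lower bound survives exploring starts at the cost of a factor of two.

## 5 Discussion

The convergence theorem of [1] concerns an iteration with the exact Bellman operator, and our results do not contradict it. They determine how far a finite-sample version can be extended along the lines suggested there.

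Exact gap ignorability is enough for polynomial-sample learning, even without partial ignorability. It is, however, much more sensitive to error than the corresponding condition on values. At polylogarithmic horizons and constant target accuracy, action values may vary by an inverse polylogarithm within an observed state. Action gaps may vary by only about $n^{-1/2}$. This limit applies to advantage learning, belief-state methods and every other algorithm. Recording the missing variable does not remove it, since Theorem 1 allows the learner to see that variable.

Several questions remain. The logarithmic factors in Theorems 1 and 2 do not match, and we make no claim that the learner in Theorem 2 is computationally efficient. The hidden component in our example takes quasipolynomially many values and records past actions. We do not know whether the same amplification occurs when it takes only a bounded number of values, or when it is fixed throughout an episode.

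## 6 Conclusion

With $n$ observed states and two actions, the threshold for a missing variable's relative effect on the action gaps is $n^{-1/2}$, up to logarithmic factors. Below it, a near-optimal policy can be learned from polynomially many incomplete samples. Above it, learning can require superpolynomially many samples, even when the horizon is short, the reward is relatively ignorable and the optimal actions are preserved exactly. Under partial ignorability, the cost of an error in the gaps is instead quadratic in the horizon and independent of $n$.
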